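# Exactly Minimax Semi-Supervised Estimation of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimax estimation of the joint probability mass function of $(X,Y)$ under $l_p^p$ loss, from $m$ labeled pairs and $n$ further observations of $X$. Erol, Sula and Zheng showed that, for $p\ge2$ and $m=o(n)$, the minimax risk agrees to first order with that of estimating the law of $Y$ from $m$ samples. We prove that, for large $m$, the two risks become exactly equal at a finite value of $n$, and we determine this value asymptotically. For $p>2$ it is $(\rho_p+o(1))m$, where $\rho_p$ is given by a finite-dimensional maximization. For $p=2$ it is asymptotic to $\frac{1+\sqrt2}{4(|\mathcal Y|-1)}m^{3/2}$. We also obtain the first-order constant for every $n$ and, for $p=2$ and $m=o(n)$, the second-order term.

## I. Introduction

The minimax theory for a single probability mass function (pmf) is well developed. Trybuła [1] found an exactly minimax estimator under $l_2^2$ loss, and leading constants are known for $l_1$ loss and several divergences [2], [3].

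When labels are expensive, a sample of $m$ pairs $(X,Y)$ often comes with $n$ observations of $X$ alone. Erol, Sula and Zheng [4] formulated the minimax problem for such data. They proved that composing univariate estimators is first-order optimal under $l_p^p$ loss when $p\ge2$ and $m=o(n)$. They bounded the cost of having finitely many unlabeled samples by $O(m^{-(p-1)/2}n^{-1/2})$. Erol and Zheng [5] extended first-order optimality to $1\le p\le2$ and to $f$-divergences, again for $m=o(n)$.

Our main result is that, for $p\geq2$, this cost is zero beyond a threshold, which we locate with its sharp constant. For $p>2$ and large $m$, taking $n\ge\frac{4p}{p-2}m$ is already exactly as good, in minimax risk, as knowing the law of $X$. We thus obtain exact optimality in place of first-order optimality, on a larger range of sample sizes. For $p=2$ the threshold has order $m^{3/2}$, and we also compute the risk below it.

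The maximum likelihood estimator for partially classified tables and its asymptotic covariance are classical [6], [7]. Our first-order theorem combines them with the Hájek–Le Cam bound. Variance reduction from known marginals is studied in [8], and multinomial estimation with a random sample size in [9]. Exact equality needs a different argument, because every error term must be dominated by a gain, even when $X$ is almost deterministic.

## II. Preliminaries & Notation

The alphabets $\mathcal X,\mathcal Y$ are fixed and finite, with at least two elements each. Put $k=|\mathcal Y|$ and $\kappa=1-1/k$. We write a joint pmf as $P(x,y)=\pi_xq_x(y)$, with $q_x$ arbitrary if $\pi_x=0$. The letter $C$ denotes constants that do not depend on $m,n,P$. For a random variable $U$, let $\|U\|_{(\nu)}=(\mathbb E|U|^\nu)^{1/\nu}$.

We observe $m$ samples from $P$ and $n$ samples from $\pi$, all independent. As in [4], estimators take values in the probability simplex, and
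$$R^p_{m,n}=\min_{\hat P}\max_P\mathbb E\|\hat P-P\|_p^p,\qquad r^p_m=\min_{\hat q}\max_{q\in\Delta_{\mathcal Y}}\mathbb E\|\hat q(Y^m)-q\|_p^p .$$
The minima exist by compactness. Let $\hat q^*$ attain $r_m^p$. By [1], $r_m^2=\kappa/(\sqrt m+1)^2$. We may use randomized estimators, since averaging over the randomness does not increase a convex loss.

Let $R^p_{m,\infty}$ be the minimax risk when $\pi$ is revealed to the estimator. Nature may choose $\pi$ to be a point mass, so
$$r_m^p\le R^p_{m,\infty}\le R^p_{m,n+1}\le R^p_{m,n}. \tag{1}$$
Our object of study is
$$n_p(m)=\min\{n:R^p_{m,n}=r^p_m\},\qquad \min\emptyset=\infty .$$
For $n\ge n_p(m)$, all the inequalities in (1) are equalities.

Let $T_{xy}$ and $T_x=\sum_yT_{xy}$ be the labeled counts. The maximum likelihood estimator is $A(x,y)=\hat\pi_x\hat q_x(y)$. Here $\hat\pi$ is the empirical pmf of all observed values of $X$, and $\hat q_x(y)=T_{xy}/T_x$, or $1/k$ if $T_x=0$. With $\mu_p=\mathbb E|N(0,1)|^p$ and $\lambda\in[0,1]$, define
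$$V_\lambda(P)=\sum_{x,y}\Big[\pi_xq_x(y)(1-q_x(y))+\lambda\pi_x(1-\pi_x)q_x(y)^2\Big]^{p/2},$$
$$C_p(\lambda)=\mu_p\max_PV_\lambda(P),\qquad W=\max_{q\in\Delta_{\mathcal Y}}\sum_y\big[q(y)(1-q(y))\big]^{p/2}.$$
The function $V_\lambda(P)$ is jointly continuous and nondecreasing in $\lambda$. For $p\ge2$ we have $C_p(0)=\mu_pW$, since $\sum_x\pi_x^{p/2}\le1$. For $p>2$, put
$$\lambda_p=\max\{\lambda\in[0,1]:C_p(\lambda)=C_p(0)\}.$$

## III. Results

### A. Main Theorems

**Theorem 1.** Let $p\ge1$. As $m\to\infty$, uniformly in $n\ge0$,
$$m^{p/2}R^p_{m,n}=C_p\Big(\frac m{m+n}\Big)+o(1),$$
and $A$ attains this value. For $1\le p\le2$,
$$C_p(\lambda)=\mu_p(k|\mathcal X|)^{1-p/2}\Big[\kappa+\frac\lambda k\Big(1-\frac1{|\mathcal X|}\Big)\Big]^{p/2}.$$

**Theorem 2.** If $m\to\infty$ and $m=o(n)$, then
$$R^2_{m,n}=\max_{s\in\{1,\dots,|\mathcal X|\}}\left\{\frac{\kappa}{(\sqrt m+\sqrt s)^2}+\frac{1-1/s}{k(\sqrt{m+n}+1)^2}\right\}+o(m^{-3/2}).$$
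The maximum is a lower bound on $R^2_{m,n}$ for all $m\ge1$ and $n\ge0$.

**Theorem 3.** For $p=2$,
$$\lim_{m\to\infty}\frac{n_2(m)}{m^{3/2}}=c_k:=\frac{1+\sqrt2}{4(k-1)}.$$

**Theorem 4.** For every real $p>2$,
$$\lim_{m\to\infty}\frac{n_p(m)}m=\rho_p:=\frac1{\lambda_p}-1 .$$
Moreover,
$$\frac{p-2}{4p}\le\lambda_p\le2(k-1)(2^{1-2/p}-1),\qquad\text{and}\quad\lambda_p=1\ \text{ if }\ k\ge\frac{2p-2}{p-2}. \tag{2}$$
In particular, $R^p_{m,n}=r^p_m$ for all sufficiently large $m$ and all $n\ge\frac{4p}{p-2}m$.

The restriction $p\ge2$ is necessary. For $1\le p<2$, Theorem 1 gives $C_p(0)=|\mathcal X|^{1-p/2}\mu_pW>\mu_pW$, so $n_p(m)=\infty$ for large $m$.

### B. Sketch of the Proof

Theorems 3 and 4 are the main results. Their lower bounds follow from Theorems 2 and 1, respectively. For the upper bounds, the difficult case is $\pi_x=1-\epsilon$ with $\epsilon$ arbitrarily small. There is no slack at $\epsilon=0$, so all errors must be controlled relative to $\epsilon$.

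For $p=2$ we use the composition of [4] with Trybuła's estimator, but occasionally weaken its shrinkage. This cancels the part of the marginal estimation error that depends on $q_x$.

For $p>2$ we have no formula for $\hat q^*$. We merge all cells outside row $x$ into one cell of that row, apply $\hat q^*$, and split the merged mass again. The relative excess risk is at most $O(\epsilon)$. A few unlabeled samples then decide whether to use this estimator, $A$, or their midpoint. There are three cases:

- If $P$ is far from maximizing $V_\lambda$, using $A$ removes the excess.
- If the two estimators are far apart, uniform convexity at the midpoint removes it.
- Otherwise $\hat q^*$ is close to the empirical pmf. We can then compute the coefficient of $\epsilon$ in the bound, and it is negative.

## IV. Proofs for Theorems

The lemmas are proved in Section V. Facts (A1)–(A7) are stated in the Appendix.

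### A. Proof for Theorem 1

We first show that, uniformly in $P$ and $n$,
$$m^{p/2}\,\mathbb E\|A-P\|_p^p=\mu_pV_{m/(m+n)}(P)+o(1). \tag{3}$$
By compactness, it suffices to consider sequences along which $\pi$ and all $q_x$ converge and $m/(m+n)\to\lambda$. Fix a cell and drop its indices. Then
$$\sqrt m(A-P)=\sqrt m\,\pi(\hat q-q)+\sqrt m\,\hat q(\hat\pi-\pi).$$
By (A1) and (A2), each term has $\nu$th absolute moment at most $C\pi$, for every $\nu\ge2$. This settles cells with $\pi\to0$.

For the other cells, apply the central limit theorem to the first term conditionally on all values of $X$, and then to the second term. The limits are independent centered normals with variances $\pi q(1-q)$ and $\lambda\pi(1-\pi)q^2$. The moment bounds give uniform integrability, and (3) follows.

For the lower bound, fix $P$ with positive entries and suppose again that $m/(m+n)\to\lambda$. Consider the parameters $\pi+g/\sqrt{m+n}$ and $q_x+h_x/\sqrt m$, where $g$ and each $h_x$ sum to zero. The likelihood factors into multinomial likelihoods for $\pi$ and the $q_x$. It is therefore locally asymptotically normal, and the inverse information is block diagonal with blocks
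$$\operatorname{diag}(\pi)-\pi\pi^\top,\qquad \big(\operatorname{diag}(q_x)-q_xq_x^\top\big)/\pi_x .$$
The change in $P(x,y)$, multiplied by $\sqrt m$, tends to $\sqrt\lambda\,g_xq_x(y)+\pi_xh_x(y)$. Hence (A7) gives $\liminf m^{p/2}R^p_{m,n}\ge\mu_pV_\lambda(P)$. Taking the supremum over $P$ and using continuity proves the first claim. The same proof with $|\mathcal X|=1$ gives
$$m^{p/2}r_m^p\to\mu_pW. \tag{4}$$

Finally, the brackets in $V_\lambda$ sum to
$$\sum_x\pi_x\big[1-(1-\lambda(1-\pi_x))\|q_x\|_2^2\big]\le\kappa+\frac\lambda k\Big(1-\frac1{|\mathcal X|}\Big).$$
For $p\le2$, Jensen's inequality now gives the stated formula, with equality at the uniform pmf. ∎

### B. Proof for Theorem 2

*Lower bound.* Under a symmetric Dirichlet prior of total mass $\beta$ on $d$ symbols, the $l_2^2$ Bayes risk with $j$ samples is
$$\frac{(1-1/d)\beta}{(\beta+1)(\beta+j)}. \tag{5}$$
Give $\pi$ such a prior on $s$ symbols, with total mass $\sqrt{m+n}$. Independently, give each $q_x$ such a prior on $\mathcal Y$, with total mass $\beta=\sqrt{m/s}$. These vectors remain independent under the posterior. In terms of posterior moments,
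$$\sum_y\operatorname{Var}(\pi_xq_x(y))=\mathbb E[\pi_x^2]\sum_y\operatorname{Var}(q_x(y))+\operatorname{Var}(\pi_x)\,\|\mathbb Eq_x\|_2^2 .$$
Since $\|\mathbb Eq_x\|_2^2\ge1/k$, averaging over the data and using (5) gives
$$R^2_{m,n}\ge\frac{\kappa\beta}{\beta+1}\,\mathbb E\sum_{x=1}^s\frac{\pi_x^2}{\beta+T_x}+\frac{1-1/s}{k(\sqrt{m+n}+1)^2}.$$
By Cauchy–Schwarz, the sum is at least $1/(s\beta+m)$. The first term is therefore at least $\kappa/(\sqrt m+\sqrt s)^2$.

*Upper bound.* Apply Lemma 2 and use $\psi_L(u)\ge\sqrt u-1/L$. Since $\delta$ and $1/L$ are arbitrarily small,
$$R^2_{m,n}\le r_m^2+\max_\pi\left\{\frac{1-\|\pi\|_2^2}{kN}-\frac{2\kappa}{m^{3/2}}\Big(\sum_x\sqrt{\pi_x}-1\Big)\right\}+o(m^{-3/2}),$$
where $N=m+n-1$. By Lemma 1, a maximizer is uniform on some number $s$ of symbols. The proof is completed by
$$r_m^2-\frac{2\kappa(\sqrt s-1)}{m^{3/2}}=\frac\kappa{(\sqrt m+\sqrt s)^2}+O(m^{-2}),\qquad\frac1N=\frac1{(\sqrt{m+n}+1)^2}+o(m^{-3/2}).\quad∎$$

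### C. Proof for Theorem 3

Let $n=\lceil cm^{3/2}\rceil$. If $0<c<c_k$, the term $s=2$ in Theorem 2 gives
$$\liminf m^{3/2}(R^2_{m,n}-r^2_m)\ge\frac1{2kc}-2\kappa(\sqrt2-1)>0.$$

Now let $c>c_k$, and choose $\delta\in(0,1)$ with $(1-\delta)^2c>c_k$. We claim that, for $L\geq3$ large enough and every $\pi$,
$$\sum_x\psi_L(\pi_x)-1\ge2(1-\delta)(\sqrt2-1)(1-\|\pi\|_2^2). \tag{6}$$
Put $\epsilon=1-\max_x\pi_x$. If $\epsilon\le1/9$, every coordinate except the largest satisfies $\psi_L(\pi_x)\ge3\pi_x$. The left side is then at least $2\epsilon\ge1-\|\pi\|_2^2$. If $\epsilon>1/9$, then $1-\|\pi\|_2^2>1/9$, and (6) follows from Lemma 1 and $\psi_L(u)\ge\sqrt u-1/L$.

By (6) and Lemma 2, for large $m$ and every $P$,
$$\mathbb E\|\tilde P-P\|_2^2\le r_m^2+\frac{1-\|\pi\|_2^2}k\left(\frac1N-\frac{(1-\delta)^2}{c_km^{3/2}}\right)\le r_m^2 .$$
Together with (1), this proves the theorem. ∎

### D. Proof for Theorem 4

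The claims in (2) are proved in Lemma 3. If $0\le\rho<\rho_p$, then $C_p(1/(1+\rho))>\mu_pW$. Theorem 1 and (4) then give $n_p(m)>\lfloor\rho m\rfloor$ for large $m$.

Fix $\rho>\rho_p$ and put $\lambda=1/(1+\rho)<\lambda_p$. We construct an estimator with risk at most $r_m^p$ from $\rho m+o(m)$ unlabeled samples. Write
$$\operatorname{ex}(\hat P)=m^{p/2}\big(\mathbb E\|\hat P-P\|_p^p-r_m^p\big)$$
for the normalized excess risk at $P$.

*The estimator.* Compute $A$ and the estimators $B_{x,y}$ of Lemma 4 from the labeled data and $\lceil\rho m\rceil$ unlabeled samples. By (3) and (4), uniformly in $P$,
$$\operatorname{ex}(A)\to\mu_p(V_\lambda(P)-W)\le0. \tag{7}$$
If $\pi$ is not a point mass, then $V_\lambda(P)<V_{\lambda_p}(P)\le W$, so the limit is negative. Let $\omega_m=\max(0,\sup_P\operatorname{ex}(A))$, which tends to zero. By compactness, we can choose integers $K=K_m\ge3$ tending to infinity so slowly that, for large $m$,
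$$K=o(m),\qquad K\omega_m\to0,\qquad \operatorname{ex}(A)<0\ \text{ whenever }\max_x\pi_x\le1-1/K. \tag{8}$$
Take $K$ further unlabeled samples, and draw $y$ uniformly from $\mathcal Y$. Set
$$\hat P=\begin{cases}B_{x,y}&\text{if all $K$ samples equal $x$},\\ (A+B_{x,y})/2&\text{if exactly $K-1$ of them equal $x$},\\ A&\text{if neither holds for any $x$}.\end{cases}$$

Define $v_x=K\pi_x^{K-1}(1-\pi_x)$ and $w_x=\pi_x^K+v_x/2$, and let
$$E_x=\frac1k\sum_y\operatorname{ex}(B_{x,y}),\qquad D_x=\frac{m^{p/2}}k\sum_y\mathbb E\|B_{x,y}-A\|_p^p.$$
Clarkson's inequality (A6) gives
$$\operatorname{ex}(\hat P)\le\Big(1-\sum_xw_x\Big)\operatorname{ex}(A)+\sum_x\big(w_xE_x-2^{-p}v_xD_x\big). \tag{9}$$

*The excess is eventually nonpositive.* Suppose that $\operatorname{ex}(\hat P)>0$ at some $P_m$ for infinitely many $m$. Pass to a subsequence with $P_m\to P_\infty$.

If the marginal of $P_\infty$ is not a point mass, then all $w_x\to0$, while $E_x\le C$ by Lemma 4(a). By (7), the right side of (9) is eventually negative, a contradiction.

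Hence $\epsilon=1-\pi_x\to0$ for some $x$. Also $\epsilon>0$, since otherwise $\operatorname{ex}(\hat P)=E_x\le0$ by Lemma 4(a). For $x'\ne x$ we have $w_{x'}\le2K\epsilon^{K-1}=o(\epsilon w_x)$, because $w_x\ge(1-\epsilon)^K$. Dividing (9) by $\epsilon w_x$ yields
$$0<\frac{1-w_x}{\epsilon w_x}\operatorname{ex}(A)+\frac{E_x}\epsilon-2^{-p}\frac{v_x}{\epsilon w_x}D_x+o(1). \tag{10}$$

The first term is at most $o(1)$. Indeed, it is negative if $\epsilon\ge1/K$, by (8). If $\epsilon<1/K$, then $1-w_x\le K\epsilon$ and $w_x\ge1/4$, so it is at most $4K\omega_m$. The second term is bounded above by Lemma 4(a). Moreover,
$$\frac{2(1-w_x)}{\epsilon w_x}\ge\frac{v_x}{\epsilon w_x}=\frac K{1-\epsilon+K\epsilon/2}\to\infty .$$
Thus (7) and (10) force $V_\lambda(P_\infty)=W$ and $D_x\to0$. Lemma 4(b) now gives $\limsup E_x/\epsilon<0$, which contradicts (10).

Therefore $n_p(m)\le\lceil\rho m\rceil+K$ for large $m$. Letting $\rho\downarrow\rho_p$ completes the proof. ∎

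## V. Supplementary Results

**Lemma 1.** For $\gamma>0$, every pmf minimizing $\sum_x(\sqrt{\pi_x}+\gamma\pi_x^2)$ is uniform on its support. Consequently, for every $\pi$,
$$\sum_x\sqrt{\pi_x}-1\ge2(\sqrt2-1)(1-\|\pi\|_2^2).$$

*Proof.* Let $g(u)=\sqrt u+\gamma u^2$, and suppose that a minimizer has coordinates $0<t<u$. The condition $g'(t)=g'(u)$ gives
$$4\gamma=\frac1{\sqrt{tu}(\sqrt t+\sqrt u)}<\frac1{2(tu)^{3/4}}<\frac{t^{-3/2}+u^{-3/2}}4 .$$
Thus $g''(t)+g''(u)<0$, contradicting minimality. It therefore suffices to check the inequality for uniform pmfs on $s$ symbols. It is trivial for $s=1$. For $s\ge2$ it reads $s/(\sqrt s+1)\ge2/(\sqrt2+1)$, which holds. ∎

**Lemma 2.** Let $m\to\infty$ with $m=o(n)$. Put $N=m+n-1$ and $\psi_L(u)=\min(\sqrt u,Lu)$. There is an estimator $\tilde P$ such that, for any fixed $\delta\in(0,1)$ and $L\ge3$, all large $m$, and all $P$,
$$\mathbb E\|\tilde P-P\|_2^2\le r_m^2+\frac{1-\|\pi\|_2^2}{kN}-\frac{2\kappa(1-\delta)}{m^{3/2}}\Big(\sum_x\psi_L(\pi_x)-1\Big).$$

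*Proof.* Set aside one unlabeled sample $X_0$, and let $\hat\pi$ be the empirical pmf of the other $N$ values of $X$. Toss an independent coin with heads probability $(m+1)/N$. Let $\beta_x=1$ if the coin shows heads and $X_0\ne x$. Otherwise let $\beta_x=\max(1,\sqrt{T_x})$. Define
$$\tilde q_x(y)=\frac{T_{xy}+\beta_x/k}{T_x+\beta_x},\qquad\tilde P(x,y)=\hat\pi_x\tilde q_x(y).$$

Fix a row and drop its index. The first rule for $\beta$ is selected with probability $w=(m+1)(1-\pi)/N$, independently of the remaining data. Put $d=\|q\|_2^2-1/k\in[0,\kappa]$. The loss in this row is
$$\pi^2\|\tilde q-q\|_2^2+2\pi(\hat\pi-\pi)\langle\tilde q,\tilde q-q\rangle+(\hat\pi-\pi)^2\|\tilde q\|_2^2. \tag{11}$$
Conditionally on the coin and all values of $X$, with $T=j$, direct computation gives
$$\mathbb E\|\tilde q-q\|_2^2=\frac{j(\kappa-d)+\beta^2d}{(j+\beta)^2},\qquad\mathbb E\|\tilde q\|_2^2\le\frac1k+d+\frac1{j+1},$$
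$$\mathbb E\langle\tilde q,\tilde q-q\rangle=g(j):=\frac{j(\kappa-d)-j\beta d}{(j+\beta)^2}.$$

We bound the three terms of (11), writing $z=\pi(1-\pi)/(N\sqrt{1+m\pi})$.

Under either rule, $|g(j+1)-g(j)|\le C(j+1)^{-3/2}$. Also, $N(\hat\pi-\pi)$ is the sum of $T-m\pi$ and an independent centered binomial variable. By (A3) and (A2), the middle term has expectation at most $Cz$.

Applying (A3) to $j\mapsto(j-m\pi)/(j+1)$, followed by (A2), gives
$$\mathbb E\frac{(T-m\pi)^2}{T+1}\le C\frac{m\pi(1-\pi)}{1+m\pi}.$$
Hence the last term has expectation at most $(1/k+d)\pi(1-\pi)/N+Cz$.

Put $F(u)=(\sqrt u+1)^{-2}$ and $H=\pi^2\mathbb EF(T)$. The conditional mean of $\|\tilde q-q\|_2^2$ is at most $(\kappa-d)/(j+1)+(j+1)^{-2}$ under the first rule, and at most $\kappa F(j)$ under the second. By (A2), the first term of (11) has expectation at most
$$(1-w)\kappa H+w\frac{(\kappa-d)\pi}{m+1}+Cz .$$

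Our choice of $w$ cancels the terms containing $d$. Thus the row risk is at most $\pi(1-\pi)/(kN)+\Phi$, where
$$\Phi=(1-w)\kappa H+w\frac{\kappa\pi}{m+1}+Cz.$$
By summing over rows, it suffices to prove
$$\Phi\le\pi r_m^2-2\kappa(1-\delta)m^{-3/2}(\psi_L(\pi)-\pi). \tag{12}$$
We will use $0\le\kappa/(m+1)-r_m^2\le2\kappa m^{-3/2}$.

*Small $\pi$.* Let $I\sim\mathrm{Bin}(m+1,\pi)$. Define $G(0)=0$ and $G(i)=iF(i-1)$ for $i\geq1$. Then $H=\frac\pi{m+1}\mathbb EG(I)$. We have $G(1)=1$, and $1-G(i)\ge1/(2\sqrt{i+1})$ for $i\ne1$. Also $\mathbb P(I=1)\le1/2$ and $\mathbb P(I>4(m+1)\pi)\le1/4$. Therefore
$$1-\mathbb EG(I)\ge\frac1{8\sqrt{1+4(m+1)\pi}}.$$
Since $m/N\to0$, there is an absolute constant $c>0$ such that, for large $m$,
$$\Phi\le\frac{\kappa\pi}{m+1}\Big(1-\frac c{\sqrt{1+m\pi}}\Big).$$
Choose $\pi_0>0$ with $c/\sqrt{\pi_0}>2L$. For $\pi\le\pi_0$ and large $m$, the last bound is at most $\pi r_m^2-2\kappa(L-1)\pi m^{-3/2}$. This implies (12).

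*The range $\pi\ge\pi_0$.* Since $F\le1$, $F'<0$ and $F''(u)=O(u^{-3})$ at infinity,
$$F(T)\le F(m\pi)+F'(m\pi)(T-m\pi)+Cm^{-3}(T-m\pi)^2+\mathbf 1\{T<m\pi/2\}.$$
By (A1) with $\nu=4$, the last event has probability at most $C(1-\pi)m^{-2}$. Hence, uniformly on this range,
$$\kappa H\le\frac{\kappa\pi}{(\sqrt m+\pi^{-1/2})^2}+\frac{C(1-\pi)}{m^2}=\pi r_m^2-\frac{2\kappa(\sqrt\pi-\pi)}{m^{3/2}}+O\Big(\frac{1-\pi}{m^2}\Big).$$
Both $wm^{-3/2}$ and $z$ are at most $o(1)(1-\pi)m^{-3/2}$. Since $\sqrt\pi-\pi\ge\sqrt{\pi_0}(1-\pi)/2$, all these errors are absorbed by $\delta$. This proves (12). ∎

**Lemma 3.** Let $p>2$. Every pmf attaining $W$ has all its coordinates at most $1/2$, and (2) holds.

*Proof.* Put $b=p/2$ and $f(u)=(u(1-u))^b$. If a coordinate exceeds $1/2$, moving a little of its mass to another coordinate increases both values of $f$. This proves the first claim, on any alphabet with at least two symbols.

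By Minkowski's inequality and $W^{1/b}\ge1/4$, row $x$ contributes to $V_\lambda$ at most
$$\pi_x^b\big(W^{1/b}+\lambda(1-\pi_x)\big)^b\le W\pi_x\exp\{(1-\pi_x)(4b\lambda-b+1)\}.$$
So $V_\lambda\le W$ when $\lambda\le(b-1)/(4b)$. This is the lower bound in (2).

For the upper bound, take two rows of mass $1/2$, both with a conditional pmf $q$ attaining $W$. Then
$$V_\lambda=2^{1-b}\sum_yf(q(y))\Big(1+\frac{\lambda q(y)}{2(1-q(y))}\Big)^b\ge2^{1-b}W\Big(1+\frac\lambda{2(k-1)}\Big)^b .$$
Here we used Jensen's inequality with weights $f(q(y))/W$. The weighted mean of $q(y)$ is at least $1/k$, because $f$ increases on $[0,1/2]$. At $\lambda=\lambda_p$ the left side is at most $W$, which gives the bound.

Finally, let $k\ge(2p-2)/(p-2)$, and let $P$ maximize $V_1(P)=\sum_{x,y} f(P(x,y))$. On $(0,1/2]$, $f''(u)$ has the sign of $(p-1)(1-2u)^2-1$, so $f'$ first increases and then decreases. The positive entries of $P$ share one value of $f'$, so they take at most two values. If there are two, the smaller has $f''>0$ and hence occurs only once.

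If $P$ had more than $k$ positive entries, its largest entry $u$ would thus satisfy $u<1/k$. The ratio $f(u)/u$ increases strictly up to $(p-2)/(2p-2)\ge1/k$. We would get $V_1(P)\le f(u)/u<kf(1/k)\le W$, contradicting maximality. So $P$ has at most $k$ positive entries, and $V_1(P)=W$. ∎

**Lemma 4.** Let $p>2$, $\rho>0$ and $n=\lceil\rho m\rceil$. There are estimators $B_{x,y}$ with the following properties, where $\epsilon=1-\pi_x$.

(a) For all large $m$ and all $P$, $\operatorname{ex}(B_{x,y})\le C\epsilon$.

(b) Consider a sequence $P_m$ along which $0<\epsilon\to0$ and $q_x$ tends to a pmf attaining $W$. If $m^{p/2}\mathbb E\|B_{x,y}-A\|_p^p\to0$ for every $y$, then
$$\limsup\frac1\epsilon\sum_y\operatorname{ex}(B_{x,y})<0.$$

*Proof.* Fix $\alpha_0\in(1/(1+\rho),1)$, so that
$$h:=\alpha_0(1-\alpha_0)-(1-\alpha_0)^2/\rho>0.$$
Choose $\tau\in(0,1/k)$ with
$$k\tau^{p/2-1}(1+1/\rho)<(2k)^{1-p/2}h. \tag{13}$$

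*Step 1: construction.* Fix $x,y$. For each labeled pair, put $\tilde Y_i=Y_i$ if $X_i=x$, and $\tilde Y_i=y$ otherwise. These variables are i.i.d. Their pmf equals $P(x,y')$ at $y'\ne y$, and equals $t=P(x,y)+\epsilon$ at $y$.

Let $Q=\hat q^*(\tilde Y^m)(y)$ and $J=\#\{i:\tilde Y_i=y\}$. Let $Z$ be the number of labeled pairs outside row $x$, and let $\hat\phi$ be their empirical pmf. If $Z=0$, take $\hat\phi$ to be any fixed pmf outside that row. Let $\hat\epsilon$ be the fraction of unlabeled samples different from $x$. Put
$$\alpha=\alpha_0\mathbf 1\{J\ge\tau m\},\qquad S=\alpha\frac Zm+(1-\alpha)\hat\epsilon,\qquad M=\min(S,Q).$$
On row $x$, let $B_{x,y}$ equal $\hat q^*(\tilde Y^m)$ with its $y$th entry reduced to $Q-M$. Outside row $x$, let it equal $M\hat\phi$. This defines a pmf. If $\epsilon=0$, then $M=0$ and the risk is at most $r_m^p$. From now on assume $\epsilon>0$.

Write
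$$a=Q-t,\qquad\bar a=\sqrt m\,a,\qquad\xi=\sqrt m(J/m-t),\qquad\zeta=S-\epsilon,$$
$$\mathcal E=\{Q\ge\epsilon\},\qquad U=\frac{S+\epsilon}{\sqrt{Z+1}},\qquad\eta=\epsilon^{p/2}+\epsilon m^{1-p/2}.$$
Always $\eta\le2\epsilon$. Since $p>2$, we have $\eta=o(\epsilon)$ in the setting of (b). By (A1), (A2) and $S+\epsilon\le2\epsilon+|\zeta|$,
$$\mathbb E|\zeta|^p+\mathbb EU^p\le C\eta m^{-p/2}. \tag{14}$$

*Step 2: the loss outside row $x$.* Let $\phi$ be the law of $(X,Y)$ given $X\ne x$. This part of the loss is
$$\|(M-\epsilon)\phi+M(\hat\phi-\phi)\|_p^p.$$
Condition on $\tilde Y^m$, the indicators $\mathbf 1\{X_i\ne x\}$, and the unlabeled data. If $Z\ge1$, then $\hat\phi$ is the empirical pmf of $Z$ independent draws from $\phi$. Apply (A5) coordinatewise. The linear terms have mean zero, so by (A1) the conditional expected loss is at most
$$|M-\epsilon|^p+C|M-\epsilon|^{p-2}U^2+CU^p. \tag{15}$$
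This also holds if $Z=0$, when the loss is at most $U^p$.

We have $|M-\epsilon|\le|\zeta|+(\epsilon-Q)_+$ and $(\epsilon-Q)_+\le\min(\epsilon,|a|\mathbf 1_{\mathcal E^c})$. If $\epsilon\le1/m$, then $\epsilon^p\le\eta m^{-p/2}$. If $\epsilon>1/m$, then $\eta\le2\epsilon^{p/2}$, so $\|U\|_{(p)}^2\le C\epsilon/m$. In both cases, Hölder's inequality and (14) bound the expectation of the last two terms of (15) by
$$Cm^{-p/2}\Big(\eta+\epsilon\|\bar a\mathbf 1_{\mathcal E^c}\|_{(p)}^{p-2}\Big). \tag{16}$$

*Step 3: the merged cell.* Add the first term of (15) to the loss in cell $(x,y)$, obtaining
$$\Lambda=|Q-M-(t-\epsilon)|^p+|M-\epsilon|^p.$$
On $\mathcal E$, replacing $M$ by $S$ cannot decrease either term, so $\Lambda\le|a-\zeta|^p+|\zeta|^p$.

On $\mathcal E^c$ there are two cases. If $S\ge Q$, then $\Lambda=(t-\epsilon)^p+(\epsilon-Q)^p\le|a|^p$. If $S<Q$, then $a$ and $\zeta$ are both negative, so $\Lambda\le|a|^p+2|\zeta|^p$. By (A5), for every $\delta>0$ we therefore have
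$$\Lambda\le|a|^p-p\mathbf 1_{\mathcal E}|a|^{p-2}a\zeta+(1+\delta)\binom p2|a|^{p-2}\zeta^2+C_\delta|\zeta|^p. \tag{17}$$

Given $\tilde Y^m$, the quantities $a,\alpha,\mathbf 1_{\mathcal E}$ are fixed, and $Z\sim\mathrm{Bin}(J,\epsilon/t)$ is independent of $\hat\epsilon$. Thus
$$\sqrt m\,\mathbb E[\zeta\mid\tilde Y^m]=\epsilon\frac{\alpha\xi}t,\qquad m\,\mathbb E[\zeta^2\mid\tilde Y^m]\le\epsilon\Gamma,$$
where
$$\Gamma=\epsilon\Big(\frac{\alpha\xi}t\Big)^2+\frac{\alpha^2J}{mt}+\frac{(1-\alpha)^2}\rho .$$

The term $|a|^p$ and the losses in the other cells of row $x$ add up to the loss of $\hat q^*$ on $\tilde Y^m$. Its expectation is at most $r_m^p$. Combining (14)–(17) gives
$$\begin{aligned}\frac{\operatorname{ex}(B_{x,y})}\epsilon\le{}&-p\,\mathbb E\Big[\mathbf 1_{\mathcal E}|\bar a|^{p-2}\bar a\,\frac{\alpha\xi}t\Big]+(1+\delta)\binom p2\mathbb E\big[|\bar a|^{p-2}\Gamma\big]\\&+C\|\bar a\mathbf 1_{\mathcal E^c}\|_{(p)}^{p-2}+C_\delta\frac\eta\epsilon .\end{aligned} \tag{18}$$

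By (4), $\|\bar a\|_{(p)}\le C$. All moments of $\xi$ are bounded. Also $\|\alpha/t\|_{(\nu)}\le e/\tau$ once $\tau m\ge\nu$: this is immediate for $t\ge\tau/e$ and follows from (A4) otherwise. Hence each fixed moment of $\alpha\xi/t$ and of $\Gamma$ is bounded for large $m$, uniformly in $P$. Hölder's inequality in (18) proves (a).

*Step 4: the sign.* Assume the hypotheses of (b). Summing over the cells $(x,y')$ with $y'\ne y$ shows that
$$|Q-J/m|\le\|B_{x,y}-A\|_1+|\hat\pi_x-T_x/m|.$$
By (A1), the last term has $p$th moment at most $C\eta m^{-p/2}$. Hence $\|\bar a-\xi\|_{(p)}\to0$. It follows that
$$\big\||\bar a|^{p-2}\bar a-|\xi|^{p-2}\xi\big\|_{(p/(p-1))}\to0,\qquad\big\||\bar a|^{p-2}-|\xi|^{p-2}\big\|_{(p/(p-2))}\to0 .$$
By Hölder's inequality, we may replace $\bar a$ by $\xi$ in (18) at a cost $o(1)$.

Let $t_0=\lim t=\lim q_x(y)$ and $\sigma^2=t_0(1-t_0)$. By Lemma 3, $t_0\le1/2$. If $t_0=0$, all moments of $\xi$ tend to zero, and so does the right side of (18).

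If $t_0>0$, then $\xi$ converges to $N(0,\sigma^2)$ with all moments, and $\mathbb P(\mathcal E)\to1$. Also $\Gamma-\alpha^2-(1-\alpha)^2/\rho\to0$ in probability. The moment bounds of Step 3 allow us to pass to the limit, and the last two terms of (18) vanish. We then let $\delta\downarrow0$ and use $\mu_p=(p-1)\mu_{p-2}$.

For $t_0\le\tau$, discarding the nonpositive first term gives
$$\limsup\frac{\operatorname{ex}(B_{x,y})}\epsilon\le\frac p2\mu_p\tau^{p/2-1}(1+1/\rho).$$
For $t_0>\tau$, we have $\alpha\to\alpha_0$ in probability, and so
$$\limsup\frac{\operatorname{ex}(B_{x,y})}\epsilon\le\frac p2\mu_p\sigma^{p-2}\Big[-2\alpha_0(1-t_0)+\alpha_0^2+\frac{(1-\alpha_0)^2}\rho\Big]\le-\frac p2\mu_p\sigma^{p-2}h .$$
At least one $y$ has $t_0\ge1/k$, and for it $\sigma^2\ge1/(2k)$. Summing over $y$ and using (13) proves (b). ∎

## VI. Conclusion

For $p\ge2$ and large $m$, finitely many unlabeled samples reduce the joint minimax risk exactly to the univariate one. The number required is $(\rho_p+o(1))m$ for $p>2$ and $(c_k+o(1))m^{3/2}$ for $p=2$. Our results are for fixed alphabets. For $p>2$, the construction uses an exact univariate minimax estimator, and the compactness argument gives no explicit bound on how large $m$ must be. Such a bound, and thresholds for growing alphabets, are left open.

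## Appendix: Standard Facts

Let $T\sim\mathrm{Bin}(m,u)$ and $T'\sim\mathrm{Bin}(m-1,u)$.

**(A1)** (Rosenthal's inequality.) For $\nu\ge2$,
$$\mathbb E|T-mu|^\nu\le C_\nu\big[(mu(1-u))^{\nu/2}+mu(1-u)\big].$$

**(A2)** For $\nu>0$, $\mathbb E(T+1)^{-\nu}\le C_\nu(1+mu)^{-\nu}$. This follows from $\mathbb P(T\le mu/2)\le e^{-mu/8}$. Also, $u\,\mathbb E(T+1)^{-1}\le1/(m+1)$.

**(A3)** (Stein's identity for the binomial law.) For every function $g$,
$$\mathbb E[(T-mu)g(T)]=mu(1-u)\,\mathbb E[g(T'+1)-g(T')].$$

**(A4)** (Chernoff's bound.) For $\tau>u$, $\mathbb P(T\ge\tau m)\le(eu/\tau)^{\tau m}$.

**(A5)** For $p>2$, $\delta>0$ and real $a,b$,
$$|a+b|^p\le|a|^p+p|a|^{p-2}ab+(1+\delta)\binom p2|a|^{p-2}b^2+C_\delta|b|^p .$$
This follows from Taylor's theorem and $(|a|+|b|)^{p-2}\le(1+\delta)|a|^{p-2}+C_\delta|b|^{p-2}$.

**(A6)** (Clarkson's inequality.) For $p\ge2$ and vectors $a,b$,
$$\Big\|\frac{a+b}2\Big\|_p^p\le\frac{\|a\|_p^p+\|b\|_p^p}2-2^{-p}\|a-b\|_p^p .$$

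**(A7)** (Local asymptotic minimax theorem, a special case of [10, Theorem 3.11.5].) Suppose that experiments $(\mathbb P_{j,h})_{h\in\mathbb R^d}$ satisfy, under $\mathbb P_{j,0}$,
$$\log\frac{d\mathbb P_{j,h}}{d\mathbb P_{j,0}}=h^\top Z_j-\tfrac12h^\top Ih+o_{\mathbb P}(1),\qquad Z_j\Rightarrow N(0,I),$$
with information matrix $I$ nonsingular. Suppose that vector parameters $\theta_j(h)$ satisfy $a_j(\theta_j(h)-\theta_j(0))\to Dh$ for a matrix $D$. Then, for $p\ge1$ and any estimators $\hat\theta_j$,
$$\sup_{\substack{H\subset\mathbb R^d\\ H\text{ finite}}}\ \liminf_j\ \max_{h\in H}\ \mathbb E_{j,h}\|a_j(\hat\theta_j-\theta_j(h))\|_p^p\ \ge\ \mathbb E\|N(0,DI^{-1}D^\top)\|_p^p .$$
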